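# Integral Functionals of Bounded Monotone Densities: Efficiency up to Dimension Two and Minimax Rates Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickl (2008) proved that the Grenander plug-in estimator of the entropy of a regular decreasing density on $[0,1]$ is efficient. We determine what monotonicity allows in several variables. The model consists of the densities on $[0,1]^d$ that are nonincreasing in each coordinate and bounded by a known constant $B>1$. The functionals are $\int\psi(f)$, where $\psi$ is not affine on $[0,B]$, is $C^3$ away from zero, and has at zero a singularity no worse than that of $t^\alpha$ for some $\alpha>1/2$. For $d\le2$ we construct an estimator that is efficient uniformly over the model. For $d\ge3$ no estimator is $\sqrt n$-consistent at every density of the model, and we find the minimax exponent for each such $\psi$. In these dimensions the minimax rate is $n^{-1/d}(\log n)^{1/d-2}$ for the entropy and $n^{-(2d+1)/(d(d+2))}$ for $\int f^2$. The plug-in MLE of the entropy fails to be efficient already for $d=2$, but in that dimension another monotone density estimator satisfies a uniform central limit theorem over a class of integrands that includes the entropy.

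*MSC 2020 subject classification:* Primary: 62G05, 62G20; secondary: 62C20, 60F05

*Key words and phrases:* block decreasing density, entropy functional, quadratic functional, NPMLE, polynomial approximation.

## 1 Introduction

Suppose $X_1,\dots,X_n$ are i.i.d. on $[0,1]^d$ with law $P$ and density $f$, and let $P_n$ be their empirical measure. We call a function *monotone* if it is nonincreasing in each coordinate. Knowing that $f$ is monotone, we wish to estimate
$$T(f)=\int_{[0,1]^d}\psi(f(x))\,dx .$$
The main examples are the entropy functional, $\psi(t)=t\log t$, and the quadratic functional, $\psi(t)=t^2$. An estimator $T_n$ is *efficient* at $f$ if
$$T_n-T(f)=(P_n-P)\psi'(f)+o_P(n^{-1/2}). \tag{1}$$
It is then asymptotically normal, with variance equal to the nonparametric Cramér–Rao bound.

For $d=1$ the maximum likelihood estimator of Grenander (1956) can simply be plugged in. Nickl (2008) derived uniform central limit theorems for this estimator from the theorem of Kiefer and Wolfowitz (1976). He deduced (1) for the entropy when $f$ is $C^1$ and both $f$ and $|f'|$ are bounded away from zero. Jankowski (2014), Söhl (2015) and Mukherjee and Sen (2019) weakened the assumptions on $f$ and treated further functionals. These papers show that on the line monotonicity can take the place of smoothness. For $d\ge2$ much is known about estimating a monotone function itself, see Biau and Devroye (2003), Gao and Wellner (2007) and Han, Wang, Chatterjee and Samworth (2019). We know of no result on efficient or rate optimal estimation of nonlinear integral functionals in this case.

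The theory for smoothness classes does not supply the answer. There the critical smoothness for $\sqrt n$-consistent estimation of $\int f^2$ is $d/4$, see Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996). A bounded monotone function has one derivative in $L^1$ but only half a derivative in $L^2$. The first fact suggests that $d=3$ is subcritical, and the second that $d=2$ is already critical. The entropy is harder still: over Lipschitz densities that may vanish, its minimax rate for $d\ge 2$ is $(n\log n)^{-1/(d+1)}$ (Han, Jiao, Weissman and Wu (2020)).

In the present article we settle the question for monotone densities with a known upper bound and for the integrands of Definition 1. Apart from affine integrands, efficient estimation throughout the model is possible if and only if $d\le2$ (Theorem 1). For $d\ge3$ the minimax rate has exponent $1/d$ unless $\psi$ is a polynomial, in which case the exponent depends on the degree (Theorem 3). For the entropy we also determine the factor multiplying $n^{-1/d}$ (Theorem 2). Maximum likelihood no longer estimates the entropy efficiently in the plane (Proposition 2), but another monotone density estimator does (Theorem 4).

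The obstruction is that a monotone density can jump across a diagonal hyperplane and take arbitrary intermediate values on the small cubes along it. Such antichains underlie the lower bounds of Gao and Wellner (2007) and Han et al. (2019). We also use polynomial approximation and its dual, moment matching, as developed by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao, Venkat, Han and Weissman (2015) and Wu and Yang (2016). To these tools we add three things.

- We approximate $\psi$ in *variation* norm and estimate each polynomial block on its own grid. Monotonicity turns the variation of a block into a bound on its bias.
- We use the finest grids only on a thin, data-dependent set containing the jumps.
- For polynomial integrands, we hide the antichain at a random position inside each cube of a coarser antichain.

## 2 Main Results

Fix $0\le b<1<B<\infty$, and let $\mathcal F$ be the set of monotone densities on $[0,1]^d$ with $b\le f\le B$. Estimators may depend on $b$ and $B$. We write $Ph=\int h\,dP$ and denote the volume of a set $A$ by $|A|$. For a function $q$ of one variable, $\|q\|_\infty$ is the supremum of $|q|$ on $[0,2B]$ and $\|q\|_{BV}$ is the total variation of $q$ on $[b,B]$. Positive constants $c,C$ may depend on $d,b,B,\psi$ and may change from line to line. The notation $a_n\asymp a_n'$ means that $c\le a_n/a_n'\le C$ for large $n$.

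**Definition 1** A continuous function $\psi:[0,2B]\to\mathbb R$ is *admissible of order* $\alpha>1/2$ if, for some integer $s>2\alpha$, it is $s+1$ times continuously differentiable on $(0,2B]$ and $|\psi^{(s+1)}(t)|\le Ct^{\alpha-s-1}$.

The function $t\log t$ is admissible of order $1$, the power $t^\alpha$ with $\alpha>1/2$ is admissible of order $\alpha$, and every function in $C^3[0,2B]$ is admissible of order $3/4$. Integrating the bound in the definition shows that $\sqrt t\,\psi'(t)$ is bounded. Hence $P\psi'(f)^2\le C$ on $\mathcal F$. The value given to $\psi'(0)$ is irrelevant.

Besides the minimax risk, we consider the smallest remainder that can be achieved in (1):
$$R_n=\inf_{T_n}\sup_{f\in\mathcal F}\big(E_f|T_n-T(f)|^2\big)^{1/2},$$
$$R_n^*=\inf_{T_n}\sup_{f\in\mathcal F}\big(E_f|T_n-T(f)-(P_n-P)\psi'(f)|^2\big)^{1/2}.$$
Since $|R_n-R_n^*|\le Cn^{-1/2}$, the two are asymptotically equivalent whenever $\sqrt nR_n^*\to\infty$.

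**Theorem 1** *Let $\psi$ be admissible.*

*(a) If $d\le2$, then $R_n^*=o(n^{-1/2})$. Thus there is an estimator that satisfies (1) uniformly in $f\in\mathcal F$.*

*(b) If $d\ge3$ and $\psi$ is not affine on $[b,B]$, then for every sequence of estimators $T_n$ there is an $f\in\mathcal F$ under which $\sqrt n(T_n-T(f))$ is not bounded in probability.*

Part (a) requires no smoothness, strict monotonicity or positivity of $f$. In part (b) the density does not depend on $n$. So the Cramér–Rao bound is finite throughout the model, yet no estimator attains it everywhere. Ritov and Bickel (1990) found this phenomenon in other models. Part (a) comes from the following bound.

**Proposition 1** *If $d\ge2$ and $\psi$ is admissible of order $\alpha$, then $R_n^*\le Cn^{-1/d}(\log n)^{1/d-2\alpha}$ for $n\ge2$.*

For the entropy this is sharp if $f$ may vanish. A positive lower bound on $f$ improves the rate by more than any power of $\log n$, but by less than any power of $n$.

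**Theorem 2** *Let $d\ge2$. Let either $\psi(t)=t\log t$ and $\alpha=1$, or $\psi(t)=t^\alpha$ with $\alpha>1/2$ not an integer.*

*(a) If $b=0$, then*
$$R_n^*\asymp n^{-1/d}(\log n)^{1/d-2\alpha}.$$

*(b) If $b>0$ and $\rho=(\sqrt B+\sqrt b)/(\sqrt B-\sqrt b)$, then*
$$R_n^*=n^{-1/d}\exp\Big(-\frac{2+o(1)}{d}\sqrt{(d-1)\log\rho\,\log n}\Big).$$

*For $d\ge3$ the same statements hold for $R_n$.*

The next theorem gives the minimax exponent for every admissible integrand that is not affine. Put
$$\beta_k=\frac{dk+1}{d\,(d(k-1)+2)},\qquad k\ge2 .$$
For $d\ge3$ these numbers are less than $1/2$ and decrease to $1/d$.

**Theorem 3** *Let $d\ge3$ and let $\psi$ be admissible.*

*(a) If $\psi$ is a polynomial of degree $k\ge2$ on $[b,B]$, then $R_n\asymp n^{-\beta_k}$.*

*(b) If $\psi$ is not a polynomial on $[b,B]$, then $R_n=n^{-1/d+o(1)}$ and $R_n=o(n^{-1/d})$.*

For example, the minimax rate for $\int f^2$ in three dimensions is $n^{-7/15}$.

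We next turn to plug-in estimators. Let $\hat f_n$ maximize the likelihood over all monotone densities on $[0,1]^d$. This multivariate Grenander estimator exists almost surely, see Polonik (1998). Part (a) below shows that Theorem 3 of Nickl (2008) fails for $d\ge2$ under the direct analogue of its assumptions. Part (b) shows that for $d\ge3$ the plug-in MLE is not even rate optimal.

**Proposition 2** *Let $d\ge2$ and $\psi(t)=t\log t$.*

*(a) Let $f$ be positive and $C^1$ on $[0,1]^d$, with strictly negative partial derivatives. Then for some $c=c(f)>0$, with probability tending to one,*
$$T(\hat f_n)-T(f)\ge(P_n-P)\log f+c\,n^{-2/(d+2)}.$$

*(b) For large $n$, $\sup_{f\in\mathcal F}\big(E_fT(\hat f_n)-T(f)\big)\ge cn^{-1/d}$.*

In the plane the plug-in principle can be restored, in the sense of Bickel and Ritov (2003). Let $\Psi$ be the set of continuous functions $\psi$ on $[0,2B]$ that vanish at zero, are $C^3$ on $(0,2B]$, and satisfy $|\psi^{(i)}(t)|\le t^{7/8-i}$ for $i=1,2,3$. It contains positive multiples of $t\log t$ and of every $C^3$ function vanishing at zero. Write $T_\psi$ for $T$, and let $G_P$ be the $P$-Brownian bridge.

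**Theorem 4** *Let $d=2$. There is an estimator $\tilde f_n$, itself a monotone density bounded by $2B$, such that for every $f\in\mathcal F$ one has $\|\tilde f_n-f\|_1=O_P(n^{-1/4})$ and*
$$\sup_{\psi\in\Psi}\big|T_\psi(\tilde f_n)-T_\psi(f)-(P_n-P)\psi'(f)\big|=o_P(n^{-1/2}).$$
*Moreover,*
$$\big(\sqrt n(T_\psi(\tilde f_n)-T_\psi(f))\big)_{\psi\in\Psi}\to_d\big(G_P(\psi'(f))\big)_{\psi\in\Psi}\quad\text{in }\ell^\infty(\Psi).$$

The rate $n^{-1/4}$ is the minimax $L^1$ rate for bounded monotone densities on the square (Biau and Devroye (2003)).

## 3 Proofs

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $2^{-j}$. For $Q\in\mathcal D_j$ let $f_Q$ be the average of $f$ over $Q$, and put $\omega_Q=\sup_Qf-\inf_Qf$. Let $f_j$ be the function equal to $f_Q$ on each $Q\in\mathcal D_j$. We write $Y=O_2(a)$ if $EY^2\le Ca^2$ uniformly in $f\in\mathcal F$. Throughout, $n$ is large, and $d\ge2$ unless stated otherwise. We start with four lemmas.

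**Lemma 1** *If $f\in\mathcal F$ and $g$ is continuous on $[b,B]$, then*
$$\sum_{Q\in\mathcal D_j}|Q|\,\omega_Q\le dB2^{-j},\qquad \int|g(f)-g(f_j)|\le d\,2^{-j}\|g\|_{BV}.$$

**Proof.** Put $Q^\pm=Q\pm2^{-j}(1,\dots,1)$. The cubes of $\mathcal D_j$ fall into at most $d2^{j(d-1)}$ diagonal chains $Q,Q^+,Q^{++},\dots$. Since $\inf_Qf\ge\sup_{Q^+}f$, the intervals $[\inf_Qf,\sup_Qf]$ belonging to one chain have disjoint interiors. Their lengths therefore sum to at most $B$, and the oscillations of $g$ on them sum to at most $\|g\|_{BV}$. Multiply by $2^{-jd}$ and sum over the chains. ■

**Lemma 2** *(a) If $\psi$ is admissible of order $\alpha$, then $\psi=\sum_{l\ge0}q_l$ on $[0,2B]$, where $q_l$ is a polynomial of degree at most $2^l$ and*
$$\|q_l\|_\infty+\|q_l\|_{BV}\le C4^{-\alpha l}.$$
*For $\psi\in\Psi$ this holds with $\alpha=7/8$ and a common constant.*

*(b) If $q$ is a polynomial of degree at most $k$, then*
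$$t^{r/2}|q^{(r)}(t)|\le(ek)^r\|q\|_\infty\qquad(0\le t\le B,\ r\ge1).$$

**Proof.** (a) We use the following Jackson inequality, which is contained in Theorems 2.1.1 and 7.2.1 of Ditzian and Totik (1987). If $u^{(s-1)}$ is absolutely continuous and $k>s+1$, then the $L^1[0,2B]$ distance from $u$ to the polynomials of degree less than $k$ is at most
$$Ck^{-s}\int_0^{2B}\big(t(2B-t)\big)^{s/2}|u^{(s)}(t)|\,dt .$$
Let $h=k^{-2}$. Let $u=\psi'$ on $[h,2B]$, and on $[0,h]$ let $u$ be the Taylor polynomial of $\psi'$ at $h$ of degree $s-1$. Since $s>2\alpha$, the last display is at most
$$Ck^{-s}\int_h^\infty t^{\alpha-1-s/2}\,dt\le Ck^{-2\alpha}.$$
Taylor's formula gives
$$\int_0^h|\psi'-u|\le C\int_0^h\int_t^hv^{\alpha-2}\,dv\,dt\le Ck^{-2\alpha}.$$
Integrating the approximating polynomial, we obtain $p_k$ of degree at most $k$ with $p_k(0)=\psi(0)$ and $\int_0^{2B}|\psi'-p_k'|\le Ck^{-2\alpha}$. For $k\le s+1$ take $p_k\equiv\psi(0)$. Now put $q_0=p_1$ and $q_l=p_{2^l}-p_{2^{l-1}}$.

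(b) By Bernstein's lemma, a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $e^{ky}$ at $z=\cos(\theta+iy)$, $y\ge0$. For $x\in(-1,1)$ we have
$$|z-x|^2=(\cos\theta-x\cosh y)^2+(1-x^2)\sinh^2y,$$
so that $y\le|z-x|/\sqrt{1-x^2}$. Transfer this to $[0,2B]$ and use $t(2B-t)\ge t$. It follows that $|q(t+\zeta)|\le\|q\|_\infty\exp(k|\zeta|/\sqrt t)$ for $0<t\le B$ and complex $\zeta$. Apply Cauchy's estimate on the circle $|\zeta|=r\sqrt t/k$. ■

The upper bounds will be proved in the *Poisson model*, in which one observes two independent Poisson processes $N$ and $N'$, each of intensity $nf$. Put $\nu(h)=n^{-1}\int h\,dN-Ph$, so that $E\nu(h)^2=Ph^2/n$. It suffices to construct a statistic $S$ with
$$S=T(f)+\nu(\psi'(f))+O_2(\varepsilon_n), \tag{2}$$
because this implies $R_n^*\le C\varepsilon_{n/4}+Ce^{-cn}$.

To see this, permute $X_1,\dots,X_n$ at random and continue the sequence with unobserved independent copies. Draw independent Poisson variables $K,K'$ of mean $n/4$. Compute $S$, with $n/4$ in place of $n$, from the first $K$ and the next $K'$ terms. The event $\mathcal E=\{K+K'\le n\}$ has probability $1-O(e^{-cn})$, and on it only observed variables are used. Let $T_n=E(S\mid X_1,\dots,X_n,\mathcal E)$. The same conditional expectation of $\nu(h)$ equals $(1+O(e^{-cn}))P_nh-Ph$, and Jensen's inequality gives the claim. In particular, splitting the sample causes no loss of efficiency.

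Let $\lambda_j=n2^{-jd}$. For $0<\lambda\le n$ let $j(\lambda)$ be the largest $j$ with $\lambda_j\ge\lambda$, so that $2^{-j(\lambda)}\le2(\lambda/n)^{1/d}$. For a polynomial $q(t)=\sum_ia_it^i$ and a union $A$ of cubes of $\mathcal D_j$, define
$$U_j(q,A)=\sum_{Q\in\mathcal D_j,\,Q\subset A}|Q|\sum_ia_i\,\frac{N(Q)(N(Q)-1)\cdots(N(Q)-i+1)}{\lambda_j^{\,i}} .$$
We omit $A$ when it is the whole cube. For $i=1,2$ let
$$V_i(q,\lambda)=\sup_{b\le t\le B}\ \sum_{r\ge i}\frac{t^r\,q^{(r)}(t)^2}{r!\,\lambda^{r-1}},$$
which is nonincreasing in $\lambda$.

**Lemma 3** *One has*
$$U_j(q,A)=\int_Aq(f_j)+\nu\big(q'(f_j)1_A\big)+U_j^\circ(q,A),$$
*where $U_j^\circ(q,A)$ is centered, and*
$$\operatorname{Var}U_j(q,A)\le\frac{|A|}{n}V_1(q,\lambda_j),\qquad \operatorname{Var}U_j^\circ(q,A)\le\frac{|A|}{n}V_2(q,\lambda_j).$$

**Proof.** Fix $Q$, put $t=f_Q$ and $\lambda=\lambda_j$, and write
$$G(z)=e^{-zt}(1+z/\lambda)^{N(Q)}=\sum_rH_r\frac{z^r}{r!}.$$
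Expanding $q$ about $t$ shows that the inner sum in the definition of $U_j$ equals $\sum_rq^{(r)}(t)H_r/r!$. Since $EG(z)G(z')=\exp(tzz'/\lambda)$, the $H_r$ are orthogonal and $EH_r^2=r!(t/\lambda)^r$. Also $H_0=1$ and $H_1=N(Q)/\lambda-t$. The counts in different cubes are independent, and $\sum_{Q\subset A}|Q|^2=|A|\lambda/n$. ■

The second process is used only to locate the jumps of $f$.

**Lemma 4** *For $j\ge0$ and $0<\delta\le1/2$ there is a union $A$ of cubes of $\mathcal D_j$, determined by $N'$, such that*
$$E|A|\le\frac C\delta\Big(2^{-j}+\Big(\frac{\log(1/\delta)}{n\delta^2}\Big)^{1/d}\Big),\qquad W:=\sum_{Q\in\mathcal D_j,\,Q\not\subset A}|Q|\,\omega_Q^2=O_2(\delta2^{-j}).$$

**Proof.** Call $Q\in\mathcal D_i$ an end cube if it is the first or the last cube of its diagonal chain. For any other cube put
$$\Gamma_Q=f_{Q^-}-f_{Q^+}\ge\omega_Q,\qquad\hat\Gamma_Q=\big(N'(Q^-)-N'(Q^+)\big)/\lambda_i .$$
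Poisson tail bounds give $\Pr(|\hat\Gamma_Q-\Gamma_Q|\ge\delta/4)\le4\exp(-c\lambda_i\delta^2)$.

Let $i_*$ be the largest $i\le j$ with $\lambda_i\delta^2\ge C_1\log(1/\delta)$. If there is none, the choice $A=[0,1]^d$ satisfies both claims. Otherwise, provided the constant $C_1$ is large enough,
$$\Pr(|\hat\Gamma_Q-\Gamma_Q|\ge\delta/4)\le\delta^24^{\,i-i_*-1}\qquad(Q\in\mathcal D_i,\ i\le i_*). \tag{3}$$
Mark a cube if it is an end cube or if $\hat\Gamma_Q\ge\delta/2$. Let $A$ be the set of points whose cubes at all the levels $0,\dots,i_*$ are marked.

If $Q\in\mathcal D_j$ has $\omega_Q>\delta$, then so does every dyadic cube containing it, and (3) gives $\Pr(Q\not\subset A)\le\delta^2$. Hence $\omega_Q1\{Q\not\subset A\}=O_2(\delta)$ for every $Q\in\mathcal D_j$. The bound on $W$ follows from Minkowski's inequality and Lemma 1.

Let $D_i$ be the union of the end cubes of $\mathcal D_i$ and of those with $\Gamma_Q\ge\delta/4$. Along a chain the $\Gamma_Q$ sum to at most $2B$, so $|D_i|\le C2^{-i}/\delta$. Also $D_0=[0,1]^d$. By (3), a point of $D_{i-1}\setminus D_i$ with $i\le i_*$ belongs to $A$ with probability at most $4^{i-i_*}$. Therefore
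$$E|A|\le|D_{i_*}|+\sum_{i=1}^{i_*}4^{i-i_*}|D_{i-1}|\le C2^{-i_*}/\delta,$$
and the definition of $i_*$ completes the proof. ■

**Proof. (Proposition 1, Theorem 1(a), and the upper bounds in Theorem 2)**

Put $L=\exp((\log n)^{2/3})$, $j_0=j(L)$ and $\eta_n=n^{-1/d}L^{-c}$, where $c>0$ is sufficiently small. Then $L=n^{o(1)}$, while $\eta_n$ is of smaller order than $n^{-1/d}\exp(-C\sqrt{\log n})$ for every $C$. Errors of order $\eta_n$ are thus negligible.

With the $q_l$ of Lemma 2, let $p=\sum_{4^l\le L}q_l$. This polynomial has degree at most $\sqrt L$. By Lemma 2 and Markov's inequality for polynomials,
$$\|\psi-p\|_{BV}\le CL^{-\alpha},\qquad\|p''\|_\infty\le CL^2 . \tag{4}$$

*Step I: a preliminary estimator.* Let
$$S_1=\sum_{4^l\le n}U_{j(L\vee4^l)}(q_l).$$
We claim that
$$S_1=T(f)+\nu(\psi'(f))-\int\big(p(f)-p(f_{j_0})\big)+O_2(\eta_n). \tag{5}$$
We treat the three terms of Lemma 3 in turn. By Lemma 1, and since $\alpha>1/2\ge1/d$,
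$$\Big|ES_1-T(f)+\int\big(p(f)-p(f_{j_0})\big)\Big|\le C\sum_{L<4^l\le n}4^{-\alpha l}\Big(\frac{4^l}n\Big)^{1/d}+Cn^{-\alpha}\le C\eta_n .$$

For $\lambda\ge4^l$, Lemma 2(b) gives $V_2(q_l,\lambda)\le C\|q_l\|_\infty^216^l/\lambda$. The $L^2$ norms of the terms $U^\circ$ therefore sum to at most
$$Cn^{-1/2}\sum_l\frac{4^l\|q_l\|_\infty}{(L\vee4^l)^{1/2}}\le C\eta_n . \tag{6}$$

It remains to compare the linear terms with $\nu(\psi'(f))$. By Lemma 2(b), $\sqrt t\,\psi'(t)=\sum_l\sqrt t\,q_l'(t)$ uniformly on $(0,B]$. By the same bound, both $Pq_l'(f)^2$ and $Pq_l'(f_j)^2=\int f_jq_l'(f_j)^2$ are at most $e^24^l\|q_l\|_\infty^2$. So the blocks with $4^l>L$ contribute to the $L^2$ norm of the difference at most
$$Cn^{-1/2}\sum_{4^l>L}2^l\|q_l\|_\infty\le C\eta_n . \tag{7}$$
The remaining blocks contribute $\nu(p'(f_{j_0})-p'(f))$. By (4) and Lemma 1, its variance is at most $CL^42^{-j_0}/n=n^{-1-1/d+o(1)}$. This proves (5).

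*Step II: correction near the jumps.* Take the set $A$ of Lemma 4 with $j=j_0$ and $\delta=L^{-3}$. The function $f-f_{j_0}$ has mean zero on each cube of $\mathcal D_{j_0}$, so Taylor's formula gives
$$\Big|\int_{A^c}\big(p(f)-p(f_{j_0})\big)\Big|\le\|p''\|_\infty W=O_2(L^{-1}2^{-j_0})=O_2(\eta_n).$$
Moreover, $E|A|\le n^{-1/d+o(1)}$.

Fix $\gamma\in(0,1-1/d)$. Suppose we are given at most $\log n$ polynomials $g_i$ and numbers $0<\mu_i\le L$ such that
$$\max_iV_1(g_i,\mu_i)\le n^{\gamma+o(1)}. \tag{8}$$
Put
$$S_2=\sum_i\big(U_{j(\mu_i)}(g_i,A)-U_{j_0}(g_i,A)\big).$$
Apply Lemma 3 conditionally on $N'$. The mean square of $S_2-E(S_2\mid N')$ is then at most $n^{-1-1/d+\gamma+o(1)}\le\eta_n^2$. Next, with $g=p-\sum_ig_i$,
$$\int_A\big(p(f)-p(f_{j_0})\big)-E(S_2\mid N')=\sum_i\int_A\big(g_i(f)-g_i(f_{j(\mu_i)})\big)+\int_A\big(g(f)-g(f_{j_0})\big).$$
By Lemma 1 and (5), the statistic $S=S_1+S_2$ satisfies (2) with
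$$\varepsilon_n=\sum_i\Big(\frac{\mu_i}n\Big)^{1/d}\|g_i\|_{BV}+\Big(\frac Ln\Big)^{1/d}\|g\|_{BV}+\eta_n . \tag{9}$$

*Step III: general integrands.* Take for the $g_i$ the blocks $q_l$ with $4^l\le L$, so that $g=0$. Put $\kappa=(\log n)/8$. For $k=2^l$ let
$$\mu_l=e^2k^2\kappa^{-1}e^{-\kappa/k}\le L .$$
For $x>0$ and $0<y\le1$ one has $\sum_{r\le k}x^r/r!\le y^{-k}e^{xy}$. Take $x=e^2k^2/\mu_l$ and $y=e^{-\kappa/k}$. Lemma 2(b) then gives
$$V_1(q_l,\mu_l)\le Le^{2\kappa}\|q_l\|_\infty^2 ,$$
so (8) holds with $\gamma=1/4$. Since $\alpha>1/d$, the sum in (9) is at most
$$C(n\kappa)^{-1/d}\sum_{k=2^l}k^{2/d-2\alpha}e^{-\kappa/(dk)}\le Cn^{-1/d}\kappa^{1/d-2\alpha}.$$
This proves Proposition 1, the upper bound in Theorem 2(a), and Theorem 1(a) for $d=2$. For $d=1$, append an independent uniform coordinate to each observation, apply the case $d=2$, and average over the appended coordinates.

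*Step IV: densities bounded away from zero.* Let $b>0$ and let $\psi$ be as in Theorem 2. Parametrize $[b,B]$ by
$$t=\frac{B+b}2+\frac{B-b}2\cos\theta=a\,|1+e^{i\theta}/\rho|^2,\qquad a=\frac{(\sqrt B+\sqrt b)^2}{4},$$
and write $\psi(t)=\sum_kc_k\cos k\theta$. For the entropy, the logarithmic series gives, for $k\ge2$,
$$c_k=2a(-\rho)^{-k}\Big(\frac1{k(k-1)}-\frac{\rho^{-2}}{k(k+1)}\Big).$$
For $t^\alpha$, the binomial series and dominated convergence give
$$c_k=2a^\alpha\sum_{i\ge0}\binom\alpha{k+i}\binom\alpha i\rho^{-k-2i}\sim2a^\alpha(1-\rho^{-2})^\alpha\binom\alpha k\rho^{-k}.$$
In both cases
$$|c_k|\asymp k^{-1-\alpha}\rho^{-k}. \tag{10}$$

For $1\le k\le(\log n)^{3/4}$ let $g_k(t)=c_k\cos k\theta$, a polynomial of degree $k$ in $t$, and let $\mu_k=n^{-\gamma/k}$. Markov's inequality gives $|g_k^{(r)}|\le C(Ck^2)^r$ on $[b,B]$. Hence $V_1(g_k,\mu_k)\le(Ck)^{4k}n^\gamma$, and (8) holds.

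We have $\|g_k\|_{BV}=2k|c_k|\le C\rho^{-k}$, and $\|g\|_{BV}\le CL^{-\alpha}$ by (4) and (10). Thus
$$\varepsilon_n\le Cn^{-1/d}\sum_{k\le(\log n)^{3/4}}\rho^{-k}n^{-\gamma/(dk)}+C\eta_n\le Cn^{-1/d}(\log n)\exp\Big(-2\sqrt{\gamma d^{-1}\log\rho\,\log n}\Big).$$
Since $\gamma<1-1/d$ was arbitrary, the upper bound in Theorem 2(b) follows. ■

**Proof. (Upper bounds in Theorem 3)**

Proposition 1 covers part (b). In part (a) we may identify $\psi$ with the polynomial. Let $J=\lceil\beta_k\log_2n\rceil$, and note that $\lambda_J\le1$. For $j=J-s$ with $1\le s\le J$, let $A_j$ and $W_j$ be given by Lemma 4 with $\delta=2^{-9s/8}$. Since $d\ge3$ and $2^{-J}\le n^{-1/d}$,
$$E|A_j|\le Cn^{-1/d}2^{17s/8},\qquad W_j=O_2(2^{-J-s/8}).$$
Define
$$S=U_0(\psi)+\sum_{j<J}\big(U_{j+1}(\psi,A_j)-U_j(\psi,A_j)\big).$$
By Lemma 3 and telescoping, $S$ is the sum of the terms $U^\circ$ and of
$$\int\psi(f_J)+\nu(\psi'(f_J))-\sum_{j<J}\int_{A_j^c}\big(\psi(f_{j+1})-\psi(f_j)\big)-\sum_{j<J}\nu\big((\psi'(f_{j+1})-\psi'(f_j))1_{A_j^c}\big).$$
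By Lemma 1, replacing $f_J$ by $f$ in the first two terms costs $O_2(2^{-J}+(2^{-J}/n)^{1/2})$. By Taylor's formula, the $j$th term of the first sum is at most $CW_j$ in absolute value. The $j$th term of the second sum has mean square at most $CEW_j/n$. All these errors together are $O_2(2^{-J})$.

For the terms $U^\circ$, observe that
$$V_2(\psi,\lambda_{j+1})\le C\sum_{r=2}^k\lambda_j^{1-r}\le C\lambda_J^{1-k}2^{-sd}.$$
The two such terms that involve $A_j$ thus have mean square at most $Cn^{-1-1/d}\lambda_J^{1-k}2^{-7s/8}$. By the definition of $\beta_k$,
$$n^{-1-1/d}\lambda_J^{1-k}\asymp n^{-k-1/d+d(k-1)\beta_k}=n^{-2\beta_k}.$$
Finally, $U_0^\circ(\psi)=O_2(1/n)$. Summing over $s$ gives (2) with $\varepsilon_n=n^{-\beta_k}$. ■

All the lower bounds come from one construction. A *frame* consists of a density $f^0\in\mathcal F$ that is constant on the cubes of some $\mathcal D_j$, one of these cubes $Q_0$, and numbers $b'<f^0_{Q_0}<B'$, with the following property. Whenever $h$ equals $f^0$ off $Q_0$ and is monotone with values in $[b',B']$ on $Q_0$, the function $h$ is monotone, and $b\le h/z\le B$ for all $z$ in a fixed neighborhood of $1$.

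The *simple frames* have $f^0=1$, $Q_0=[0,1]^d$ and $b<b'<1<B'<B$. If $b=0$, the choice $b'=0$ is also allowed. Below, $H^2(\mathbb Q_0,\mathbb Q_1)=\int(\sqrt{d\mathbb Q_0}-\sqrt{d\mathbb Q_1})^2$.

**Lemma 5** *Fix a frame and an admissible $\psi$. For each $n$ let $m$ be a positive integer, and let $\pi_0,\pi_1$ be laws of a random monotone function $g:[0,1]^d\to[b',B']$ with $E_0\int g=E_1\int g$. Put*
$$\Delta=\Big|E_1\int\psi(g)-E_0\int\psi(g)\Big|,\qquad\mu=2nm^{-d}.$$
*Let $\mathbb Q_i$ be the law of a Poisson process with random intensity $\mu g$, where $g\sim\pi_i$. Suppose that*
$$m^{d-1}H^2(\mathbb Q_0,\mathbb Q_1)\le1/9,\qquad m^{-1}+m^{-(d-1)/2}+(m/n)^{1/2}=o(\Delta). \tag{11}$$
*Then there is a $c>0$ with the following property. For large $n$ and every estimator $T_n$, some $f\in\mathcal F$ with $\|f-f^0\|_1\le2(B'-b')$ satisfies*
$$\Pr{}_f\big(|T_n-T(f)-(P_n-P)\psi'(f)|>c\Delta/m\big)\ge1/5 .$$

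**Proof.** Constants may depend on the frame. Divide $Q_0$ into $m^d$ equal cubes, indexed by $v\in\{0,\dots,m-1\}^d$, and write $|v|=v_1+\dots+v_d$. Choose $s_0\in(0,d)$ so that the function on $[0,1]^d$ equal to $B'$ on $\{x_1+\dots+x_d<s_0\}$ and to $b'$ elsewhere has integral $f^0_{Q_0}$. The *layer* consists of the cubes with $|v|=\lfloor s_0m\rfloor$. Their number $K$ satisfies $cm^{d-1}\le K\le m^{d-1}$.

Let $h=f^0$ off $Q_0$. Inside $Q_0$, let $h=B'$ on the cubes with smaller $|v|$ and $h=b'$ on those with larger $|v|$. On the cubes of the layer place independent rescaled copies of $g$. Points in different cubes of the layer are incomparable, so $h$ is monotone. Also $Z=\int h=1+O(1/m)$. Hence, for large $n$, $f=h/Z$ belongs to $\mathcal F$ and lies within the stated distance of $f^0$.

Under the two priors, the laws of a Poisson process of intensity $2nh/|Q_0|$ are at total variation distance at most $(KH^2(\mathbb Q_0,\mathbb Q_1))^{1/2}\le1/3$. Except with exponentially small probability, this process has at least $n$ points, and $n$ of them chosen at random form a sample from $f$. So the two marginal laws of $(X_1,\dots,X_n)$ are at distance at most $1/2$.

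Let $w=\psi'(h)$ at the points off the layer where $h>0$, and let $w=0$ elsewhere. This function is not random. Off the layer $h$ takes finitely many fixed values, and $t\psi'(t)^2$ is bounded. Hence $P(\psi'(f)-w)^2\le C/m$, and
$$(P_n-P)\psi'(f)=P_nw-Pw+O_2\big((mn)^{-1/2}\big).$$
Since $t\psi'(t)$ is bounded,
$$T(f)-Pw=\Phi(Z)+\int_{\rm layer}\psi(h)+O(m^{-2}),\qquad\Phi(z)=\int_{\text{off the layer}}\big(\psi(h/z)-hw/z\big).$$
The function $\Phi$ is not random and is Lipschitz near $1$, uniformly in $m$. The variables $Z$ and $\int_{\rm layer}\psi(h)$ have variance $O(m^{-d-1})$, and $Z$ has the same mean under both priors.

By (11), there are therefore numbers $\theta_0,\theta_1$ with $|\theta_1-\theta_0|=|Q_0|Km^{-d}\Delta\ge4c\Delta/m$ such that, under the $i$th prior,
$$T(f)+(P_n-P)\psi'(f)=P_nw+\theta_i+o_P(\Delta/m).$$
By the bound on total variation, the statistic $T_n-P_nw$ misses $\theta_i$ by at least $2c\Delta/m$ with probability at least $1/4$ under the $i$th prior, for $i=0$ or $i=1$. The lemma follows. ■

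Let $\mathcal E_k$ be the uniform distance on $[b',B']$ from $\psi$ to the polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, there are probability measures $\tau_0,\tau_1$ on $[b',B']$ such that
$$\int t^r\,d(\tau_1-\tau_0)=0\quad(0\le r\le k),\qquad\int\psi\,d(\tau_1-\tau_0)=2\mathcal E_k . \tag{12}$$

**Proof. (Lower bounds in Theorem 2)**

Use a simple frame, and let $g$ be constant, its value having the law $\tau_i$ of (12). Then $\Delta=2\mathcal E_k$. The number of points of the process is a sufficient statistic. Expanding the exponential in the Poisson probabilities gives
$$H^2(\mathbb Q_0,\mathbb Q_1)\le\sum_{j\ge0}\Big|\int e^{-\mu t}\frac{(\mu t)^j}{j!}\,d(\tau_1-\tau_0)(t)\Big|\le\sum_{r>k}\frac{(2B\mu)^r}{r!}. \tag{13}$$

(a) Take $b'=0$, $m=\lceil(n/\log n)^{1/d}\rceil$ and $k=\lceil8eB\log n\rceil$. Then (13) is at most $2^{-k}\le1/n$. By classical theorems of Bernstein and Ibragimov, the error of best uniform approximation on $[0,1]$ by polynomials of degree $k$ has exact order $k^{-2\alpha}$ for $t^\alpha$, $\alpha\notin\mathbb N$, and exact order $k^{-2}$ for $t\log t$. See Chapter 7 of Timan (1963), or Jiao et al. (2015). By scaling, $\Delta\asymp(\log n)^{-2\alpha}$. So (11) holds, and
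$$R_n^*\ge c\Delta/m\asymp n^{-1/d}(\log n)^{1/d-2\alpha}.$$

(b) Fix $\gamma>1-1/d$, and let $\rho'$ be defined like $\rho$ from $b'$ and $B'$. Take
$$k=\Big\lceil\Big(\frac{\gamma\log n}{d\log\rho'}\Big)^{1/2}\Big\rceil,\qquad m=\big\lceil(8Bn^{1+\gamma/k})^{1/d}\big\rceil .$$
Then $2B\mu\le n^{-\gamma/k}/2$, so (13) is at most $n^{-\gamma}$, whereas $m^{d-1}=n^{1-1/d+o(1)}$. The $(k+1)$st cosine coefficient of $\psi$ on $[b',B']$ is at most $2\mathcal E_k$ in absolute value. Thus (10), applied on this interval, gives $\Delta\ge ck^{-1-\alpha}(\rho')^{-k}$. Again (11) holds, and
$$R_n^*\ge n^{-1/d}\exp\Big(-(2+o(1))\sqrt{\gamma d^{-1}\log\rho'\,\log n}\Big).$$
Let $\gamma\downarrow1-1/d$, $b'\downarrow b$ and $B'\uparrow B$.

For $d\ge3$ both rates are of larger order than $n^{-1/2}$, so they apply to $R_n$ as well. ■

**Proof. (Lower bounds in Theorem 3)**

We prove the following claim. *For any frame and any fixed $k\ge2$ with $\mathcal E_{k-1}>0$, Lemma 5 applies with $\Delta/m\asymp n^{-\beta_k}$.* This gives part (a) at once. In part (b), $\psi$ is not a polynomial on $[b',B']$ for some simple frame, so the claim applies with every $k$.

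Take $m=\lceil(2n)^{1/d}\rceil$, so that $\mu\le1$. We may assume $b'>0$, by increasing it slightly if necessary. Let $\tau_0,\tau_1$ satisfy (12) with $k-1$ in place of $k$. Divide $[0,1]^d$ into $M^d$ equal cubes indexed by $v$, and let $\sigma$ be uniform on $\{0,\dots,d(M-1)\}$. Put $g=B'$ on the cubes with $|v|<\sigma$ and $g=b'$ on those with $|v|>\sigma$. On the cubes with $|v|=\sigma$ let $g$ take independent constant values with law $\tau_i$. The mean of $\int g$ does not depend on $i$, and
$$\Delta=\frac{2\mathcal E_{k-1}}{d(M-1)+1}\asymp\frac1M .$$

Let $\mathbb Q_*$ be the Poisson law of constant intensity $\mu b'$, and put $u=g-b'\ge0$. With respect to $\mathbb Q_*$, the Poisson law of intensity $\mu g$ has density
$$\Lambda_g=e^{-\mu\int u}\prod_x\frac{g(x)}{b'}\ge e^{-B},$$
the product being over the points of the process. For two such functions $g$ and $\bar g$ one has $E_*\Lambda_g\Lambda_{\bar g}=\exp\big((\mu/b')\int u\bar u\big)$. Expanding this exponential yields
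$$H^2(\mathbb Q_0,\mathbb Q_1)\le e^BE_*(E_0\Lambda_g-E_1\Lambda_g)^2=e^B\sum_{r\ge1}\frac{(\mu/b')^r}{r!}\int\chi_r^2,$$
where
$$\chi_r(x_1,\dots,x_r)=E_0\prod_{l\le r}u(x_l)-E_1\prod_{l\le r}u(x_l).$$

Given $\sigma$, the two expectations agree unless $k$ of the points lie in a single cube with $|v|=\sigma$. Hence $\chi_r$ vanishes outside a set of volume at most $\binom rkM^{-d(k-1)}$. Also $|\chi_r|\le B^rr/M$, because at most $r$ values of $\sigma$ contribute. Therefore
$$H^2(\mathbb Q_0,\mathbb Q_1)\le CM^{-d(k-1)-2}.$$
The factor $M^{-2}$ is what is gained by choosing $\sigma$ at random.

Now take $M=\lceil C_1m^{(d-1)/(d(k-1)+2)}\rceil$ with $C_1$ large. This gives the first condition in (11). The second holds because $M=o(m)$, $M=o(m^{(d-1)/2})$ and $m/n\asymp m^{1-d}$. Finally, $1/(mM)\asymp n^{-\beta_k}$. ■

**Proof. (Theorem 1(b))**

The set $\mathcal F$ is closed in $L^1$, hence complete, and $T$ is continuous on it. Let $O=\{t\in(b,B):\psi''(t)\ne0\}$, a nonempty open set. Let $\mathcal G$ consist of those $f\in\mathcal F$ that take values in $O$ on a set of positive volume. This is the set where $\int\operatorname{dist}(f,O^c)>0$, so it is open in $\mathcal F$. It is nonempty, since every $t\in(b,B)$ is a value of some step density in $\mathcal F$.

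Suppose that $\sqrt n(T_n-T(f))$ is bounded in probability under every $f\in\mathcal F$. Then $\mathcal F$ is the union of the sets
$$\mathcal F_r=\big\{f\in\mathcal F:\ \Pr{}_f\big(|T_n-T(f)|>n^{-1/2}\log n\big)\le1/6\ \text{ for all }n\ge r\big\}.$$
These sets are closed, because $T$ is continuous and the law of the sample depends continuously on $f$ in total variation. By Baire's theorem, some $\mathcal F_r$ contains a nonempty open subset $\mathcal U$ of $\mathcal G$.

Let $a$ be an affine density with negative partial derivatives and values in $(b,B)$. For $f\in\mathcal U$, small $\epsilon>0$ and large $j$, the step density $f^0=(1-\epsilon)f_j+\epsilon a_j$ lies in $\mathcal U$. Its values lie in $(b,B)$ and are strictly ordered on distinct comparable cubes. Its value on some cube $Q_0$ belongs to $O$.

Any sufficiently short interval $[b',B']$ around that value gives a frame with $\mathcal E_1>0$, for which the densities furnished by Lemma 5 lie in $\mathcal U$. Apply the claim of the preceding proof with $k=2$. We have $\beta_2<1/2$, and $(P_n-P)\psi'(f)=O_2(n^{-1/2})$. For large $n$ the conclusion of Lemma 5 therefore contradicts $\mathcal U\subset\mathcal F_r$. ■

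**Proof. (Proposition 2)**

Almost everywhere, $\hat f_n(x)=\max\{\hat f_n(X_i):X_i\ge x\}$, with $\max\emptyset=0$. Otherwise, normalizing the right side would increase the likelihood. So we may take $\hat f_n$ to be a step function. The densities proportional to $\hat f_n^{1+t}$, $t>-1$, are monotone, and differentiating their likelihood at $t=0$ gives
$$T(\hat f_n)=P_n\log\hat f_n .$$
For $d=1$ this identity is a case of Lemma 4.1 in Mukherjee and Sen (2019).

Let $u\not\equiv0$ be a continuous function on $[0,1]^d$ with $\int u=0$, and let $m^d\le n$. Consider $K$ cubes $Q$ of the grid of side $1/m$, on which $f$ is bounded above and away from zero. Let $u_Q$ be the copy of $au$ rescaled to $Q$, where $a=\epsilon(m^d/n)^{1/2}$ and $\epsilon$ is a small constant. Suppose that $f$ stays monotone when any subfamily of the $u_Q$ is added to it.

Add those $u_Q$ for which $Y_Q=P_n(u_Q/f)$ is positive. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
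$$T(\hat f_n)-P_n\log f\ge\Xi:=\sum_Q(Y_Q)_+-\sum_QP_n\big((u_Q/f)^2\big).$$
The variable $Y_Q$ is centered, $EY_Q^2\asymp a^2/(nm^d)$, and $EY_Q^4\le C(EY_Q^2)^2$ because $m^d\le n$. Hölder's inequality gives $E(Y_Q)_+\ge c\epsilon/n$. For small $\epsilon$ it follows that
$$E\Xi\ge K(c\epsilon-C\epsilon^2)/n\ge c'K/n .$$

(a) Let $u$ be smooth with support in $(0,1)^d$, let $m=\lfloor n^{1/(d+2)}\rfloor$, and use all $K=m^d$ cubes. Since $a\le\epsilon/m$, monotonicity is preserved for small $\epsilon$. Thus $E\Xi\ge cn^{-2/(d+2)}$. Changing one observation changes $\Xi$ by at most $Ca/n$. By the Efron–Stein inequality, $\operatorname{Var}\Xi\le Ca^2/n=o((E\Xi)^2)$, and the claim follows.

(b) Let $m=\lfloor n^{1/d}\rfloor$. Let $f$ be the density constructed in the proof of Lemma 5 from a simple frame and $g\equiv1$. Use the $K\asymp m^{d-1}$ cubes of its layer, with $u(x)=1/2-x_1$. Since $a\le\epsilon$, monotonicity is again preserved. Hence $E_fT(\hat f_n)-T(f)\ge E\Xi\ge cn^{-1/d}$. ■

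**Proof. (Theorem 4)**

*Step I: uniformity in $\psi$.* Let $\Lambda$ be a random linear functional on the polynomials of degree at most $k$, with $E\Lambda(q)^2\le v^2\|q\|_\infty^2$. The squares of the Chebyshev coefficients of $q$ on $[0,2B]$ sum to at most $2\|q\|_\infty^2$. By the Cauchy–Schwarz inequality,
$$E\sup_{\|q\|_\infty\le1}\Lambda(q)^2\le2(k+1)v^2 . \tag{14}$$

Consider Steps I–III in the proof of Proposition 1, with $\alpha=7/8$. The grids and the set $A$ do not depend on $\psi$, and all the bounds on biases are uniform over $\Psi$. Every centered error term is a linear functional of $q_l$ or of $p$ of the kind just described.

By (14), taking the supremum over $\Psi$ multiplies the $l$th terms of (6) and (7) by at most $C2^{l/2}$. Both sums remain $O(n^{-1/2}L^{-1/8})$. The other centered terms involve degrees at most $\sqrt L$. They are smaller than $n^{-1/2}$ by a power of $n$, which absorbs the factor $CL^{1/4}$. The passage from the Poisson model is unchanged, since $\psi'(f)$ has the envelope $f^{-1/8}\in L^2(P)$. We thus obtain estimators $T_{n,\psi}$ with
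$$\sup_{\psi\in\Psi}\big|T_{n,\psi}-T_\psi(f)-(P_n-P)\psi'(f)\big|=o_P(n^{-1/2}). \tag{15}$$

In the same way, Lemma 2 and (14) give, for every linear contraction $\Pi$ of $L^2(P)$ and every $r\ge0$,
$$\sup_{\psi\in\Psi}\Big|\sqrt n\sum_{l>r}(P_n-P)\Pi\big(q_l'(f)\big)\Big|=O_2(2^{-r/4}). \tag{16}$$
Take $\Pi$ to be the identity. Then (16) approximates the process $\psi\mapsto\sqrt n(P_n-P)\psi'(f)$, uniformly in $n$, by finite-dimensional processes that converge by the central limit theorem. The same approximation holds for $G_P$. Hence this process converges in law in $\ell^\infty(\Psi)$ to $\psi\mapsto G_P(\psi'(f))$.

*Step II: the density estimator.* Let $\bar f_n$ be the histogram on $\mathcal D_j$, where $2^j\asymp n^{1/4}$. The variable $\|\bar f_n-f_j\|_1$ has mean at most $2^j/\sqrt n$ and variance at most $C/n$. By Lemma 1 there is a constant $C_0$ such that $\|\bar f_n-f\|_1\le C_0n^{-1/4}$ with probability tending to one.

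Among the monotone densities $g\le2B$ with $\|g-\bar f_n\|_1\le2C_0n^{-1/4}$, let $\tilde f_n$ minimize
$$D(g)=\sup_{\psi\in\Psi}|T_\psi(g)-T_{n,\psi}|$$
to within $1/n$. If there is no such density, put $\tilde f_n=1$. These statistics depend only on the counts in finitely many cubes, so $\tilde f_n$ can be chosen measurably. Its $L^1$ rate is immediate. By (15), it remains to prove that $D(\tilde f_n)=o_P(n^{-1/2})$.

Fix $r$. Let $\mathcal H$ be the subspace of $L^2(P)$ formed by the centered functions $\phi(f)$, where $\phi$ is a polynomial of degree at most $2^r$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal H$. Choose polynomials $\phi_i$ such that the $\phi_i(f)$ form an orthonormal basis of $\mathcal H$, and put
$$\phi=\sum_i\big((P_n-P)\phi_i(f)\big)\,\phi_i,\qquad g=f\,(1+\phi(f)).$$
Then $\int g=1$, and the coefficients of $\phi$ are $O_P(n^{-1/2})$. With probability tending to one, $t\mapsto t(1+\phi(t))$ is increasing on $[0,B]$ and $g$ is a competitor in the definition of $\tilde f_n$.

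Since $t^2\psi''(t)$ is bounded uniformly over $\Psi$, Taylor's formula gives, uniformly in $\psi$,
$$T_\psi(g)-T_\psi(f)=P\big(\psi'(f)\phi(f)\big)+O_P(1/n)=(P_n-P)\Pi_r\big(\psi'(f)\big)+O_P(1/n).$$
For $l\le r$ the function $(I-\Pi_r)q_l'(f)$ is constant, so $P_n-P$ annihilates it. Apply (15), and (16) with $\Pi=I-\Pi_r$. With probability tending to one,
$$\sqrt n\,D(\tilde f_n)\le\sqrt n\,D(g)+n^{-1/2}\le O_2(2^{-r/4})+o_P(1).$$
As $r$ is arbitrary, the proof is complete. ■
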